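# Probabilistic teams and their large samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic team with rational weights is the counting measure of infinitely many multiteams, its samples. We ask which properties of the team a formula expresses by holding in its large samples. We answer this for first-order logic with conditional independence and marginal identity atoms, over finite structures with at least two elements. Truth in all sufficiently large samples defines exactly the $\Sigma^0_2$ properties, and truth in a set of samples of density one defines exactly the $\Pi^0_2$ properties. Any two such properties, the first implying the second, are defined by a single formula that is always true under probabilistic team semantics. One quantifier-free formula gives complete problems for both classes.

## 1 Introduction

Statistical dependencies can be interpreted in team semantics in two ways. Multiteam semantics [4] records how often each assignment occurs, whereas probabilistic team semantics [5] keeps only the relative frequencies. Both interpret the logic $\mathrm{FO}(\perp\!\!\!\perp_c,\approx)$, which has atoms for conditional independence and marginal identity. Durand, Hannula, Kontinen, Meier and Virtema [5, Sect. 3.1] motivate the probabilistic semantics by the intuition that a distribution should satisfy the same formulae as its "large enough" discrete approximations. Divisibility can interfere with this.

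**Example 1.** The exact cover formula of [5] holds probabilistically for the sets $\{1,2\},\{2,3\},\{3,1\}$, because each set can be taken with weight one half. If every row has multiplicity $N$, the formula asks for natural numbers with $w_1+w_2=w_2+w_3=w_3+w_1=N$. It therefore holds exactly when $N$ is even.

One might expect such congruences to be the only obstruction. In this paper we treat truth in large samples as a semantics of its own and determine its expressive power. We consider two readings of "large enough": all but finitely many samples, and a set of samples of density one. Throughout, teams have rational weights, and structures are finite and have at least two elements.

Our main result (Theorem 13) is that classes $\mathcal K$ and $\mathcal L$ are the two meanings of one formula if and only if
$$\mathcal K\subseteq\mathcal L,\qquad \mathcal K\in\Sigma^0_2,\qquad \mathcal L\in\Pi^0_2.$$
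The formula can be chosen to be true in every probabilistic team. For the quantifier-free formula
$$\phi_0:=\ \mathtt{free}\neq 0\ \lor\ (\mathtt{src}\approx\mathtt{tgt}\ \land\ \mathtt{row}\perp\!\!\!\perp_{\mathtt{blk}}\mathtt{col}),$$
the two model checking problems are $\Sigma^0_2$-complete and $\Pi^0_2$-complete, respectively (Theorem 14). Consequently, not even an oracle for the halting problem can bound how large is large enough.

The proof rests on one observation. In a sample whose multiplier is squarefree, independence atoms can compare the valuations of rational numbers at all primes simultaneously. With an elliptic curve, this lets a formula recognise integers and estimate the size of its own sample, although every atom is invariant under scaling.

*Previous work.* With real weights, probabilistic independence logic corresponds to a restricted form of NP over the reals [10], and its model checking is decidable. With rational weights, satisfaction is recursively enumerable, since the witnesses can be listed. Grädel and Wilke [8] relate multiteam logics to existential second-order logic on metafinite structures. These results concern truth in a single team or multiteam.

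We borrow two ideas from work on Hilbert's tenth problem. Garcia-Fritz, Pasten and Vidaux [7] interpret arithmetic in $\mathbb Q$ with height comparisons, using canonical heights on the curve that we use. Recovering $m$ from the points $Q$ and $mQ$ by local approximation goes back to Denef [3] and Poonen [12]. Recent preprints prove that Hilbert's tenth problem over $\mathbb Q$ is undecidable [11] and that $\mathbb Z$ is Diophantine in $\mathbb Q$ [1]. They concern the existence of a rational solution, whereas we must control which denominators occur. We do not use them.

## 2 Samples and spectra

### 2.1 Multiteam semantics

A *multiteam* $\mathcal X$ over a finite structure $\mathfrak A$ gives each assignment a multiplicity in $\mathbb N$. We use the clauses of [5].

- A literal holds if every assignment of positive multiplicity satisfies it. Conjunction is classical.
- $\psi\lor\theta$ holds if $\mathcal X=\mathcal Y+\mathcal Z$, where $\mathcal Y$ satisfies $\psi$ and $\mathcal Z$ satisfies $\theta$.
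- $\forall x$ replaces each copy of an assignment $s$ by one copy of $s(a/x)$ for every $a\in A$.
- $\exists x$ does the same for the elements $a$ of a nonempty set chosen for that copy.

The last clause is the *lax* one. The *strict* clause allows only singletons. All our results hold for both.

The atom $\vec x\approx\vec y$ says that $|\mathcal X_{\vec x=\vec a}|=|\mathcal X_{\vec y=\vec a}|$ for all $\vec a$. The atom $\vec y\perp\!\!\!\perp_{\vec x}\vec z$ says that $\vec y$ and $\vec z$ are independent given $\vec x$ under the counting measure. For disjoint tuples this means that, for each value of $\vec x$, the matrix of multiplicities of $(\vec y,\vec z)$ has rank at most one. The atom $\vec y\perp\!\!\!\perp\vec y$ says that $\vec y$ is constant. Quantifier-free first-order formulae are evaluated assignment by assignment.

Probabilistic team semantics [5] replaces multiteams by distributions and sums by convex combinations, and it counts the empty function as a distribution. We need only one immediate fact about it. If a formula is verified on a nonempty multiteam using singleton choices, then normalising every nonempty multiteam in the verification gives a probabilistic verification.

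### 2.2 Spectra

Fix a finite relational vocabulary and variables $\vec x=(x_1,\dots,x_n)$. An *instance* is a pair $(\mathfrak A,\mathbb X)$, where $\mathfrak A$ is a finite structure with $|A|\ge2$ and $\mathbb X$ is a rational probability distribution on the set $A^n$ of assignments. Classes of instances are assumed to be closed under isomorphism. Their complexity is that of their sets of Gödel numbers.

Let $\mathcal X\colon A^n\to\mathbb N$ be the multiple of $\mathbb X$ whose values have greatest common divisor 1. The multiteams with counting measure $\mathbb X$ are exactly the *samples* $N\mathcal X$ with $N\geq1$.

**Definition 2.** The *spectrum* of $\phi(\vec x)$ at $(\mathfrak A,\mathbb X)$ is $\{N\ge1\mid \mathfrak A\models_{N\mathcal X}\phi\}$. We write $\mathrm{Cof}(\phi)$ for the class of instances with cofinite spectrum, and $\mathrm{Den}(\phi)$ for the class of those whose spectrum has natural density one.

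**Proposition 3.** *Spectra are closed under multiples. Moreover $\mathrm{Cof}(\phi)\subseteq\mathrm{Den}(\phi)$, the first class is $\Sigma^0_2$, and the second is $\Pi^0_2$.*

*Proof.* Atoms are invariant under scaling, and every choice made for a multiteam can be repeated on each of $m$ copies of it. This gives closure under multiples. The inclusion is trivial. Membership in the spectrum is decidable uniformly in the instance, so cofiniteness is $\Sigma^0_2$.

For a set $Z$ of positive integers, let $d_i$ be the density of the set of multiples of $Z\cap[1,i]$. The Davenport–Erdős theorem [2] states that the set of multiples of $Z$ has lower density $\sup_i d_i$. For a spectrum, the $d_i$ are computable rationals. Density one is thus the $\Pi^0_2$ condition $\forall m\ge1\,\exists i\,(d_i>1-1/m)$. ∎

## 3 An existential extension of rational arithmetic

In this section we introduce an intermediate language, which Section 4 translates into equations between multiplicities. Let $v_p$ be the $p$-adic valuation. For $y\in\mathbb Q$ and $\vec x\in\mathbb Q^m$, write $y\preceq\vec x$ if
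$$\vec x\ne\vec 0,\qquad |y|\le\max_i|x_i|,\qquad v_p(y)\ge\min_i v_p(x_i)\ \text{ for all primes }p.$$
This relation is invariant under a common nonzero scaling. If $\vec x$ is *primitive*, that is, an integer vector with greatest common divisor 1, then the valuation conditions say that $y$ is an integer.

A *condition* is a conjunction of $\preceq$-atoms and quantifier-free formulae of ordered fields. The *height* of a fraction $a/b$ in lowest terms is $H(a/b)=\max(|a|,|b|)$. A relation on $\mathbb Q$ is *definable* if it is a projection of the solution set of a condition. It is *boundedly definable* if, in addition, each tuple $\vec q$ in it has witnesses of height at most a fixed power of $2\max_iH(q_i)$.

**Lemma 4.** *For fixed $r$ and $s$, the relation $H(q_1)\cdots H(q_r)\le H(q'_1)\cdots H(q'_s)$ and its strict version are boundedly definable.*

*Proof.* For $\vec x\neq\vec0$, let $H^*(\vec x)$ be the largest absolute value of an entry of a primitive multiple of $\vec x$. Scaling $\vec x$ to be primitive shows that $H^*(\vec y)\le H^*(\vec x)$ if and only if some $\mu>0$ satisfies $\mu y_i\preceq\vec x$ for all $i$. For strict inequality, add $\max_i|\mu y_i|<\max_i|x_i|$. The witness $\mu$ can be taken to be the quotient of the two normalising factors, which has polynomially bounded height. Finally, clearing denominators gives
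$$H(q_1)\cdots H(q_r)=H^*\Big(\big(\textstyle\prod_{i\in J}q_i\big)_{J\subseteq\{1,\dots,r\}}\Big).\qquad∎$$

Let $E$ be the elliptic curve $y^2=x^3+2$. We code its neutral element $O$ by $(0,0)$, so that the group law is quantifier-free definable. Put $z(Q)=-x(Q)/y(Q)$ for $Q\ne O$, and $z(O)=0$. We use the following standard facts.

- **(E1)** The group $E(\mathbb Q)$ is infinite cyclic, generated by $P=(-1,1)$ (see [7, Sect. 4.1]). The group $E(\mathbb R)$ is a circle.
- **(E2)** There are $\kappa_0>0$ and $c\ge1$ such that $|\log H(x(mP))-\kappa_0m^2|\le c$ for all $m\in\mathbb Z$ [13, VIII.9.3].
- **(E3)** For $O\neq Q\in E(\mathbb Q)$, the denominator of $x(Q)$ is a square $e^2$. For every prime $p\mid e$ and every $m\in\mathbb Z$, we have $v_p\big(z(mQ)/z(Q)-m\big)\ge v_p(e)$.

Fact (E3) holds because $v_p(z(Q))=v_p(e)$ and multiplication by $m$ in the formal group is a power series in $mZ+Z^2\mathbb Z[[Z]]$ [13, IV.2.3, VII.2.2].

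Fix an integer $D$ with $\log D\ge6c$, and a positive integer $M$ with $\kappa:=M^2\kappa_0>\log D$. Put $Q_m=mMP$ and $H_m=H(x(Q_m))$. Then
$$|\log H_m-\kappa m^2|\le c,\qquad \kappa>6c.\tag{1}$$
In particular, $H_m\ge2^m\geq m+1$ for $m\ge0$. Both coordinates of $Q_m$ have height $\exp O(m^2+1)$.

**Lemma 5.** *The sets $\{Q_m\mid m\in\mathbb Z\}$ and $\{Q_m\mid m\ge0\}$, and the relations $\{(Q_a,Q_b,Q_{a+b})\}$ and $\{(Q_a,Q_b,Q_{ab})\}$, are boundedly definable.*

*Proof.* The first set is $M\cdot E(\mathbb Q)$, and addition of indices is the group law. By (1), $m\ge0$ if and only if $H_m<H_{m+1}$. Also by (1),
$$\log\frac{H_{a+b}H_mH_1}{H_aH_bH_{m+1}}$$
differs from $2\kappa(ab-m)$ by at most $6c$. So its absolute value is at most $\log D$ exactly when $ab=m$. Since $D=H(D)$, Lemma 4 expresses this. All auxiliary points have indices linearly bounded in the given ones, which gives the height bounds. ∎

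Put $T(m)=H_{m^2}$ for $m\in\mathbb N$. Then $T(0)=1$, and (1) gives
$$T(m)\ge2^m,\qquad T(m+1)\ge2T(m),\qquad T(2m)\ge T(m)^2.\tag{2}$$
For $q\in\mathbb Q$, let $\lambda(q)$ be the unique $m\in\mathbb N$ with $T(m)\le H(q)<T(m+1)$.

**Lemma 6.** *The graph of $\lambda$ is boundedly definable.*

*Proof.* We define $t=\lambda(q)$ by asking for points $Q_m$, with $m\ge0$, and $Q_r$ such that

- (a) $H_{m^2}\le H(q)<H_{(m+1)^2}$;
- (b) $|x(Q_r)|\le1$ and $H_m^2H(t)^2<H_r$;
- (c) $x(Q_r)\delta^2\preceq(\delta^2,1)$, where $\delta=z(Q_{rm})/z(Q_r)-t$.

Lemmas 4 and 5 express these requirements.

Assume (b). Then $H_r>1$, so $z(Q_r)\ne0$, and $H_r$ equals the denominator $e^2$ of $x(Q_r)$. The inequalities in (c) hold automatically for the absolute value and for primes not dividing $e$. For $p\mid e$ they say that $v_p(\delta)\ge v_p(e)$. By (E3), condition (c) is therefore equivalent to $e$ dividing the numerator of $t-m$. This numerator has absolute value at most
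$$(m+1)H(t)\le H_mH(t)<e.$$
Hence, given (b), condition (c) holds if and only if $t=m$. With (a), this gives $t=\lambda(q)$.

Conversely, let $t=m=\lambda(q)$. By (1), every $r\ge2m+1$ satisfies $H_r>H_m^4\ge H_m^2H(t)^2$. Translation by $Q_1$ is an irrational rotation of $E(\mathbb R)$, so the indices $r$ with $|x(Q_r)|<1$ have bounded gaps. Thus (b) holds for some $r=O(m+1)$. All indices used are then $O(m^2+1)$, and all witnesses have height $\exp O(m^4+1)$. This is polynomial in $2H(q)$, because $\log H(q)\ge\kappa m^4-c$. ∎

**Corollary 7.** *The set $\mathbb N$ is definable, and $t\in\mathbb N$ has witnesses of height polynomial in $2T(t)$. Every recursively enumerable relation on $\mathbb N$ is definable.*

*Proof.* The set $\mathbb N$ is the range of $\lambda$, and $\lambda(T(t))=t$. The second claim follows from the Matiyasevich–Robinson–Davis–Putnam (MRDP) theorem, by which recursively enumerable relations are Diophantine over $\mathbb N$. ∎

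## 4 Translation from conditions to homogeneous systems

A *system* is a finite set of equations with a distinguished unknown $\nu$. Each equation is either *linear*, equating two sums of unknowns with repetitions allowed, or *binomial*, of the form $v_1v_2=v_3v_4$. For $N\geq 1$, an *$N$-solution* is a solution in $\{0,\dots,N\}$ with $\nu=N$. Linear inequalities are expressed with slack unknowns.

Since systems are homogeneous, we first need a nonzero unit. Let $U$ be the system
$$a^2=u\alpha,\quad \beta^2=\alpha\gamma,\quad \alpha\le\nu\le\alpha+5a,\quad 2\gamma\le\nu\le2\gamma+5a,\quad 2u\le\nu.$$
Every $N$-solution has $0<u<N$. Indeed, $u=0$ would give $a=0$ and then $\beta^2=N^2/2$, which is impossible. For $N\ge25$ there is an $N$-solution
$$u=1,\quad a=\lfloor\sqrt N\rfloor,\quad\alpha=a^2,\quad\beta=ag,\quad\gamma=g^2,\qquad\text{where } g=\lfloor\sqrt{N/2}\rfloor.$$
All systems built in this section contain $U$. We call an $N$-solution *standard* if it extends the displayed one. When systems are combined, they share $U$ and the unknowns that we name, while their auxiliary unknowns are kept disjoint. Standard solutions that agree on the named unknowns can therefore be combined.

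The *scaled value* of an unknown $v$ is the rational number $[v]=v/u$. An equation between polynomials in scaled values with natural coefficients is expressed by adding an unknown for each subterm. Here $u$ represents 1, and $v_1v_2=uv_3$ says that $[v_1][v_2]=[v_3]$. A solution of the polynomial equation in natural numbers gives a standard $N$-solution whenever all subterms have value at most $N$.

The next lemma is where the integrality of multiplicities is exploited.

**Lemma 8.** *There is a system $\mathrm{Div}(y;x_1,\dots,x_m)$ with the following properties.*

1. *If $N$ is squarefree, every $N$-solution satisfies $v_p([y])\ge\min_iv_p([x_i])$ for all primes $p$.*
2. *Let $N\geq25$. Any natural numbers $y,\vec x$ with $\vec x$ primitive, $y\le\max_ix_i$ and $2\sum_ix_i^2\le\sqrt N$ extend to a standard $N$-solution.*

*Proof.* List each $x_i$ twice, obtaining $x_1,\dots,x_{2m}$. Take the equations
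$$uY=y^2,\qquad uX_i=x_i^2,\qquad f_iY=g_iX_i,\qquad \sum_{i=1}^{2m}f_i=\nu.$$

For (1), we may assume $y\ne0$. Let $p$ be a prime. Since $p^2\nmid N$, some $f_i$ is not divisible by $p^2$. From $f_i[y]^2=g_i[x_i]^2$ we get $1+2v_p([y])\ge2v_p([x_i])$. Valuations are integers, so $v_p([y])\ge v_p([x_i])$.

For (2), put $\sigma=\sum_{i\le 2m}X_i$. Then $\sigma^2\le N$ and $Y\le\sigma/2$. The $X_i$ have greatest common divisor 1, so there are $0\le\rho_i<\sigma$ with $\sum_iX_i\rho_i\equiv N\pmod\sigma$. This sum is less than $\sigma^2$. Hence the numbers
$$z_i=\rho_i+\Big(N-\sum_jX_j\rho_j\Big)\Big/\sigma$$
are integers in $[0,\sigma+N/\sigma]$ with $\sum_iX_iz_i=N$. Take $f_i=X_iz_i$ and $g_i=Yz_i$. Then $f_i\leq N$ and $g_i\le(\sigma^2+N)/2\le N$. ∎

**Lemma 9.** *For every condition $\theta(\vec t,\vec q)$ there are $\varepsilon>0$ and a system with unknowns including $\vec v$ such that:*

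1. *if $N$ is squarefree, every $N$-solution satisfies $\exists\vec q\,\theta([\vec v],\vec q)$;*
2. *for all sufficiently large $N$, if $\theta(\vec t,\vec q)$ holds with $\vec t$ natural and all heights at most $N^\varepsilon$, then there is a standard $N$-solution with $\vec v=\vec t$.*

*Proof.* Substitute $[\vec v]$ for $\vec t$. For each atom $y\preceq\vec x$, introduce a rational variable $\mu$ and unknowns $y',\vec x'$. Add the system $\mathrm{Div}(y';\vec x')$, and replace the atom by
$$\vec x\ne\vec0\ \land\ |y|\le\max_i|x_i|\ \land\ \mu>0\ \land\ [y']=\mu|y|\ \land\ \bigwedge_i[x_i']=\mu|x_i|.$$

What remains is a quantifier-free formula of ordered fields. Write it without negations, using atoms $F=0$ and $F>0$. Replace $F>0$ by $Fw=1$, with a new nonnegative rational variable $w$. Sums of squares and products now turn the formula into one polynomial equation. Substitute $([v^+]-[v^-])/(1+[v^\circ])$, with new unknowns, for each rational variable, omitting $v^-$ for the nonnegative ones. After clearing denominators and moving negative terms across, we have a polynomial equation in scaled values with natural coefficients. Add it to the system.

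Claim (1) follows from Lemma 8(1). For (2), choose each $\mu$ so that $\mu\vec x$ is primitive, take $w=1/F$ if $F>0$ and $w=0$ otherwise, and represent rationals in lowest terms. Apart from the auxiliary unknowns of $U$ and of the systems Div, all unknowns and subterms are then natural numbers bounded by a fixed power of $2N^\varepsilon$. For small $\varepsilon$ and large $N$ they are at most $N$, and the hypotheses of Lemma 8(2) hold. ∎

Next we let a system estimate $N$.

**Lemma 10.** *For each $k\ge5$ there is a system $\mathrm{Size}_k$ with an unknown $b$ such that:*

1. *if $N$ is squarefree and $h=H([b])$ in an $N$-solution, then $h^k\le N$, and $N$ has a divisor $N'$ with $1<N'<(2h)^k$;*
2. *for all sufficiently large $N$ there is a standard $N$-solution with $b=\lfloor N^{1/k}\rfloor$.*

*Proof.* For $0\le i<k$, take $d_i\le b$ and $\mathrm{Div}(d_i;u,b)$. Add
$$[w]=[b]^k,\qquad[\nu]=\sum_{i<k}[d_i]\,([b]+1)^i,$$
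with the sum written in Horner form.

For (2), let the $d_i$ be the digits of $N$ in base $b+1$. All subterms are at most $N$, and $2(1+b^2)\le\sqrt N$ for large $N$.

For (1), note first that $h^k=H(w/u)\le N$. Write $[b]=r/s$ in lowest terms. By Lemma 8(1), $[d_i]=r_i/s$ for integers $0\le r_i\le r$. Hence
$$\frac Nu=\frac1{s^k}\sum_{i<k}r_i(r+s)^is^{k-1-i}.$$
Let $N'$ be the numerator of $N/u$ in lowest terms. It divides $N$, it exceeds 1 because $u<N$, and it is at most $h^k\sum_{i<k}2^i<(2h)^k$. ∎

## 5 Systems with prescribed spectra

We need the following bounded form of the MRDP theorem. For every Kalmár elementary relation $C$ there are an integer polynomial $F$ and a number $i$ such that $C(\vec a)$ holds if and only if $F(\vec a,\vec w)=0$ is solvable in $\mathbb N$. Moreover, when a solution exists, there is one bounded by the $i$-fold iterated exponential of $\max\vec a$. This follows from the provability of the MRDP theorem in $I\Delta_0+\exp$ [6], since the provably total functions of that theory are bounded by iterated exponentials (see [9]).

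**Proposition 11.** *Let $S\subseteq S'\subseteq\mathbb N$, where $S$ is $\Sigma^0_2$ and $S'$ is $\Pi^0_2$. There is a system $\Gamma$ with an unknown $v$ that has the following property. Let $a\in\mathbb N$, and let $Z$ be a set of positive integers, closed under multiples, such that*

- *(Z1) $Z$ contains all sufficiently large $N$ for which $\Gamma$ has a standard $N$-solution with $v=a$;*
- *(Z2) for every odd squarefree $N\in Z$, the system $\Gamma$ has an $N$-solution with $[v]=a$.*

*Then $Z$ is cofinite if and only if $a\in S$, and $Z$ has density one if and only if $a\in S'$.*

*Proof.* The complement of $S$ and the set $S'$ are $\Pi^0_2$. So there are machines $M_0$ and $M_1$ that, on input $a$, emit infinitely many signals exactly when $a\notin S$ and when $a\in S'$, respectively. Run them in alternate steps. Let $C(a,s)$ say that a signal occurs within the first $s$ steps and that the latest one comes from $M_1$. This relation is elementary. Since $S\subseteq S'$, at least one machine signals infinitely often. Therefore
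$$\begin{aligned}a\in S&\iff C(a,s)\text{ holds for all but finitely many }s,\\ a\in S'&\iff C(a,s)\text{ holds for infinitely many }s.\end{aligned}$$

Take a polynomial $F$ for $C$ as above. By (2), there is $j\ge2$ such that, for $s\ge a$, the witnesses $\vec w$ can be bounded by the iterate $T^{j-1}(s)$. Put $B_s=T^j(s)$. By (2) again, $T^{j-1}(s+1)\ge2T^{j-1}(s)$, and so $B_{s+1}\ge B_s^2$. The definition of $\lambda$ gives, for $s\ge1$,
$$\lambda^j(q)=s\iff B_s\le H(q)<B_{s+1}.\tag{3}$$

By Lemma 6 and Corollary 7, the relation
$$\exists s\,\exists\vec w\,\big(s=\lambda^j(q)\ \land\ \vec w\in\mathbb N\ \land\ F(t,s,\vec w)=0\big)$$
between $t$ and $q$ is defined by a condition $\theta$. Suppose that $a$ and $q$ are natural, that $s=\lambda^j(q)\ge\max(a,1)$, and that $C(a,s)$ holds. Then $a$ and the iterates $\lambda^i(q)$ are at most $q$, and we may assume $T(w_i)\le B_s\le q$. So $(a,q)$ has witnesses of height at most $(2q)^d$, where $d\geq1$ is independent of $a$ and $q$.

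Apply Lemma 9 to $\theta$, with unknowns $v,b$ for $t,q$, and let $\varepsilon$ be the resulting constant. Choose $k\ge5$ with $k>d/\varepsilon$. Let $\Gamma$ be the resulting system together with $\mathrm{Size}_k$.

For large $N$ we have $(2\lfloor N^{1/k}\rfloor)^d\le N^\varepsilon$. Lemmas 9(2) and 10(2), together with (3) and (Z1), give
$$[B_s^k,B_{s+1}^k)\cap\mathbb N\subseteq Z\quad\text{for all sufficiently large $s$ with }C(a,s).\tag{4}$$
In the other direction, Lemmas 9(1) and 10(1) and (Z2) give, for each odd squarefree $N\in Z$, an integer $h\ge 1$ and a divisor $N'$ of $N$ with
$$C(a,\lambda^j(h)),\qquad h^k\le N,\qquad1<N'<(2h)^k.\tag{5}$$
There are four implications to check.

*If $a\in S$,* then $Z$ is cofinite by (4).

*If $a\notin S$,* take any large $s$ for which $C(a,s)$ fails. By Bertrand's postulate there is a prime $N$ with
$$(2B_s)^k\le N\le2(2B_s)^k<B_{s+1}^k.$$
If $N\in Z$, then $N'=N$ in (5), so $B_s<h<B_{s+1}$. By (3) this gives $C(a,s)$, a contradiction. Thus $Z$ omits infinitely many primes.

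*If $a\in S'$,* then by (4) the set $Z$ contains all integers in $[x,x^2)$ for arbitrarily large $x$. By Mertens' theorem, the sum of the reciprocals of the primes in such an interval tends to $\log2$. So $\sum_{p\in Z}1/p$ diverges, and the integers divisible by no prime in $Z$ have density zero. Since $Z$ is closed under multiples, it has density one.

*If $a\notin S'$,* then $h$ is bounded in (5). So for some $B\ge2$, every odd squarefree member of $Z$ has a prime factor at most $B$. Hence $Z$ omits all squarefree integers with no such prime factor. These have density $6\pi^{-2}\prod_{p\le B}p/(p+1)>0$. ∎

To make our formulae probabilistically true, we will add all even numbers to their spectra. Given a system $\Delta$, form $\Delta^\circ$ by renaming $\nu$ to $\nu'$ and adding
$$\nu=\nu'+r+r,\qquad\nu'r=o\cdot o,\qquad o+o=o,$$
where $r$ and $o$ are new. Every $N$-solution of $\Delta$ extends to $\Delta^\circ$. For odd $N$ there are no other $N$-solutions, since $r\neq0$ forces $\nu'=0$. For even $N$, homogeneity gives an $N$-solution in which $\nu'$ and all other old unknowns vanish.

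## 6 Translation from systems to $\mathrm{FO}(\perp\!\!\!\perp_c,\approx)$

We associate with each system a *table*. This is a finite set of *cells*, arranged in matrices called *blocks*, in which some cells are *fixed*.

- Each binomial equation $v_1v_2=v_3v_4$ has a $2\times2$ block, with cells $c_1,c_2$ on the diagonal and $c_3,c_4$ off it. We add four linear equations $c_i=v_i$, whose left sides are represented by the cells $c_i$.
- Each unknown $v$ of the system has a block with two rows, and with one column for each occurrence of $v$ in a linear equation, including the added ones. The upper cell of the column represents that occurrence. The lower cell is fixed. If $v=\nu$, both cells are fixed.

Each cell has labels $\mathtt{blk}$, $\mathtt{row}$ and $\mathtt{col}$, which give its position. It also has labels $(\mathtt{src},\mathtt{tgt})$. These are $(\eta,*)$ if the cell represents a term on the left of the linear equation $\eta$, they are $(*,\eta)$ for a term on the right, and they are $(*,*)$ otherwise.

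An *$N$-weighting* gives each cell a weight in $\{0,\dots,N\}$, with weight $N$ on the fixed cells, such that the resulting multiteam of labels satisfies
$$\chi:=\ \mathtt{src}\approx\mathtt{tgt}\ \land\ \mathtt{row}\perp\!\!\!\perp_{\mathtt{blk}}\mathtt{col}.$$

**Lemma 12.** *The $N$-weightings of the table correspond to the $N$-solutions of the system. The value of an unknown is the weight of any upper cell in its block.*

*Proof.* The independence atom says that each block has rank at most one. In the block of an unknown, the lower row is constantly $N>0$, so this says that the upper row is constant. In a binomial block it says that $c_1c_2=c_3c_4$. At the value $\eta$, the marginal identity says that the two sides of $\eta$ have equal weight. At the value $*$ it then follows by subtraction from the total weight. ∎

**Theorem 13.** *Let $\mathcal K$ and $\mathcal L$ be classes of instances. The following are equivalent.*

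1. *Some $\phi(\vec x)\in\mathrm{FO}(\perp\!\!\!\perp_c,\approx)$ has $\mathrm{Cof}(\phi)=\mathcal K$ and $\mathrm{Den}(\phi)=\mathcal L$.*
2. *There is such a $\phi$ that is, in addition, true on every instance under probabilistic team semantics.*
3. *$\mathcal K$ is $\Sigma^0_2$, $\mathcal L$ is $\Pi^0_2$, and $\mathcal K\subseteq\mathcal L$.*

*Proof.* Clearly (2) implies (1), and (1) implies (3) by Proposition 3. Assume (3). Let $\Gamma$ be given by Proposition 11 for the sets of Gödel numbers of $\mathcal K$ and $\mathcal L$. Write $\#(\mathfrak A,\mathbb X)$ for the least Gödel number of an instance isomorphic to $(\mathfrak A,\mathbb X)$. This number is computable.

*Coding the instance.* Let $R_1,\dots,R_m$ be the vocabulary, and let $\langle\cdot\rangle$ be a computable bijective coding of finite sequences of natural numbers. We define a system $\Delta_{\mathfrak A}$ that depends only on $\mathfrak A$. It has unknowns $\ell_a$ for $a\in A$, which label the elements, and $e_{\vec a}$ for $\vec a\in A^n$, which carry weights. Write $\ell_{\vec a}$ for the tuple of labels of $\vec a$. The system consists of $\Gamma$ and the following requirements.

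- (D1) $[\ell_a]$ and $[\ell_{a'}]$ are distinct natural numbers whenever $a\ne a'$.
- (D2) With all arguments required to be natural numbers,
$$\begin{aligned}[t_{0,a}]&=2^{\langle0,[\ell_a]\rangle}&&(a\in A),\\ [t_{1,\vec a}]&=2^{\langle1,[\ell_{\vec a}],[e_{\vec a}]\rangle}&&(\vec a\in A^n),\\ [t_{i+1,\vec a}]&=2^{\langle i+1,[\ell_{\vec a}]\rangle}&&(1\le i\le m,\ \vec a\in R_i^{\mathfrak A}).\end{aligned}$$
- (D3) $t$ is the sum of all the unknowns $t_{i,\vec a}$ in (D2).
- (D4) $[v]=\mathrm{can}([t])$.

Here $\mathrm{can}$ is the partial computable function that reads a labelled structure and a nonzero weight function from the binary digits of its argument, normalises the weights, and returns the value of $\#$. It is undefined on other arguments. Requirement (D3) is one linear equation. The others are copies of finitely many recursively enumerable relations on $\mathbb N$, which we express by Corollary 7 and Lemma 9.

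Fix an instance $(\mathfrak A,\mathbb X)$ with least sample $\mathcal X$, and put $g=\#(\mathfrak A,\mathbb X)$. Call a solution *matching* if $(e_{\vec a})_{\vec a}$ is a rational multiple of $\mathcal X$, possibly zero. Let $Z$ be the set of $N$ for which $\Delta_{\mathfrak A}^\circ$ has a matching $N$-solution. It contains all even $N$.

Suppose $N\in Z$ is odd and squarefree. Then (D1)–(D4) hold by Lemma 9(1). The exponents in (D2) are pairwise distinct, so $[t]$ codes a copy of $\mathfrak A$ with weights proportional to $\mathcal X$. These weights are not all zero, by (D4). Hence $[v]=g$, and $Z$ satisfies (Z2) for the number $g$.

Conversely, fix an injective labelling and put $e_{\vec a}=\mathcal X(\vec a)$. The resulting values in (D1)–(D4), and their rational witnesses, do not depend on $N$. By Lemma 9(2) they extend to standard $N$-solutions for all large $N$. So $Z$ satisfies (Z1) for $g$.

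It remains to find one formula whose spectrum at every instance is the corresponding set $Z$.

*Defining the table.* Add the trivial linear equations $e_{\vec a}=e_{\vec a}$ to $\Delta^\circ_{\mathfrak A}$, and form its table. Call the cell representing the left side of such an equation an *input cell*, and give it the further label $\mathtt{idx}=\vec a$.

Apart from (D3), the system consists of finitely many fixed systems. Each is instantiated once for every tuple of a fixed length that satisfies a fixed quantifier-free formula. The terms of (D3) are indexed in the same way. So every unknown, equation, occurrence and cell can be named by a tag from a fixed finite set together with a tuple over $A$ of bounded length. The labels of a cell are obtained from its name by changing the tag and selecting coordinates.

Given distinct elements $o_0$ and $o_1$, write tags in binary and pad names with $o_0$ to a common length. Put $\mathtt{idx}=(o_0,\dots,o_0)$ on cells that are not input cells. Each cell is now a value of the tuple of variables
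$$\vec y=(\mathtt{src},\mathtt{tgt},\mathtt{blk},\mathtt{row},\mathtt{col},\mathtt{idx}),$$
whose six components are themselves tuples. The cells, the fixed cells and the input cells are defined by quantifier-free first-order formulae $\mathit{cell}$, $\mathit{fix}$ and $\mathit{inp}$ in $o_0,o_1,\vec y$. These formulae do not depend on $\mathfrak A$.

*The formula.* With negations pushed to the literals, let
$$\begin{aligned}\phi&:=\exists o_0\exists o_1\big(o_0\ne o_1\ \land\ o_0o_1\perp\!\!\!\perp o_0o_1\ \land\ \forall\vec y\,(\neg\mathit{fix}\lor\psi)\big),\\ \psi&:=\mathit{cell}\ \land\ \vec x\perp\!\!\!\perp\vec y\ \land\ \chi\ \land\ \big(\neg\mathit{inp}\lor(\mathit{inp}\land\mathtt{idx}\approx\vec x)\big).\end{aligned}$$
Evaluate $\phi$ on $N\mathcal X$. The atom $o_0o_1\perp\!\!\!\perp o_0o_1$ forces constant singleton choices, so the lax and strict clauses agree. After $\forall\vec y$, each value $(\vec a,\vec b)$ of $(\vec x,\vec y)$ has multiplicity $N\mathcal X(\vec a)$. The disjunction asks for a submultiteam $\mathcal Y$ that satisfies $\psi$ and retains the full multiplicities on the fixed cells.

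The atom $\vec x\perp\!\!\!\perp\vec y$ says that the matrix $\mathcal Y(\vec a,\vec b)$ has rank at most one. The column of a fixed cell is $N\mathcal X$, and $\mathcal X$ is primitive. So the atom holds exactly when
$$\mathcal Y(\vec a,\vec b)=\mathcal X(\vec a)\,w(\vec b)\quad\text{for integers }0\le w(\vec b)\le N.$$
The marginal of $\mathcal Y$ on $\vec y$ is then $|\mathcal X|\,w$. Hence $\mathit{cell}\land\chi$ says that $w$ is an $N$-weighting, which by Lemma 12 is an $N$-solution of $\Delta^\circ_{\mathfrak A}$. The last conjunct says that
$$|\mathcal X|\,e_{\vec a}=\mathcal X(\vec a)\sum_{\vec a'}e_{\vec a'}\quad\text{for all }\vec a,$$
that is, that the solution is matching.

So the spectrum of $\phi$ is $Z$. In particular $Z$ is closed under multiples, and Proposition 11 gives $\mathrm{Cof}(\phi)=\mathcal K$ and $\mathrm{Den}(\phi)=\mathcal L$. Finally, $2\in Z$ for every instance. Normalising the verification on $2\mathcal X$ shows that $\phi$ is true under probabilistic team semantics. ∎

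## 7 Complexity of a quantifier-free formula

Durand et al. [5] show that a formula with one disjunction and two marginal identity atoms is NP-hard on multiteams. The formula $\phi_0=(\mathtt{free}\ne0)\lor\chi$ from the introduction has the same shape, with an independence atom in place of one marginal identity. Here each label is a single variable. The constant 0 can be replaced by a further variable that is constant in the team.

**Theorem 14.** *Under computable many-one reductions, $\mathrm{Cof}(\phi_0)$ is $\Sigma^0_2$-complete and $\mathrm{Den}(\phi_0)$ is $\Pi^0_2$-complete. Hardness holds already for teams that are uniform on their support and satisfy $\phi_0$ under probabilistic team semantics.*

*Proof.* Membership is Proposition 3. For hardness, let $S$, $S'$ and $\Gamma$ be as in Proposition 11. Given $a\in\mathbb N$, form the table of $(\Gamma\cup\{v=au\})^\circ$, where $au$ is a sum of $a$ copies of $u$. Take one assignment for each cell, with $\mathtt{free}=0$ exactly on the fixed cells, and give these assignments equal probabilities.

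The $N$th sample gives every cell multiplicity $N$. It satisfies $\phi_0$ if and only if the table has an $N$-weighting. By Lemma 12, the spectrum satisfies (Z1) and (Z2). It also contains 2, so the team satisfies $\phi_0$ probabilistically. By Proposition 11, the construction reduces $S$ to $\mathrm{Cof}(\phi_0)$ and $S'$ to $\mathrm{Den}(\phi_0)$. For the first claim, take $S$ to be $\Sigma^0_2$-complete and $S'=\mathbb N$. For the second, take $S=\emptyset$ and $S'$ to be $\Pi^0_2$-complete. ∎

**Corollary 15.** *No total function computable with an oracle for the halting problem assigns to every instance in $\mathrm{Cof}(\phi_0)$ a number $N_0$ such that all its samples $N\mathcal X$ with $N\ge N_0$ satisfy $\phi_0$.*

*Proof.* Given such a function, one further oracle query would decide whether some $N\ge N_0$ lies outside the spectrum. Then $\mathrm{Cof}(\phi_0)$ would be $\Delta^0_2$, contradicting Theorem 14. ∎

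## 8 Conclusion

We have determined the expressive power of $\mathrm{FO}(\perp\!\!\!\perp_c,\approx)$ under two notions of truth in large samples. They capture $\Sigma^0_2$ and $\Pi^0_2$, and the only relation between them is the trivial inclusion. In particular, no semantics with a recursively enumerable satisfaction relation agrees with either of them, even on quantifier-free formulae.

Our formulae use conditional independence, and the domains in Theorem 14 grow with the input. We leave open whether that theorem holds for a quantifier-free formula with only unconditional independence atoms, and whether it holds over a fixed domain.
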